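\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand*{\Dl}{\underline{D}}
\newcommand*{\Du}{\overline{D}}
\newcommand*{\ql}{\underline{q}}
\newcommand*{\rl}{\underline{r}}
\newcommand*{\E}{\mathbb{E}}

\title{Price competition with cheap and expensive lemons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing firms privately draw one of finitely many types, with distinct costs and arbitrary qualities, and set prices for heterogeneous consumers. This paper asks when prices reveal quality in symmetric equilibria satisfying D1. Suppose that types adjacent in cost differ in quality. If no type is better than both its neighbours, then such equilibria exist and all of them are separating. Otherwise, for some costs and priors, none reveals quality. Either case is compatible with any imperfect correlation of cost and quality. If firms may attach a costless message to the price, then a symmetric D1 equilibrium always exists. For a good type between two bad ones, a constant quality premium and a monopoly profit that increases over the relevant prices, an explicit cutoff for the cost range divides separation from pooling at a rigid price. The cutoff does not shrink as the cheap bad type becomes rare.
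\end{abstract}

A product can be bad because its maker saves on inputs, or because its maker is incompetent. The first kind of lemon costs less to produce than a good product, and the second kind costs more. \cite{heinsalu2019} studies Bertrand competition with each kind separately. A high price is the signal of quality against cheap lemons, and a low price against expensive ones. That paper describes the two cases as positive and negative correlation of cost and quality, and bases policy advice on the sign.

With two types, the correlation is $1$ or $-1$. This paper asks what happens when both kinds of lemon may be present, and more generally, which property of the joint distribution of cost and quality makes prices informative. There may be any number of firms and any finite number of types with distinct costs. Consumers differ in their valuations and possibly in the premium they would pay for quality. Throughout, equilibria are symmetric, and the refinement is D1.

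The answer depends on peaks. Order the types by cost, suppose that neighbours differ in quality, and call a type a \emph{peak} if it is better than both its neighbours. Every price shared by several types in a D1 equilibrium is charged with certainty by a peak. So if quality is increasing, decreasing or U-shaped in cost, then all D1 equilibria are separating, and one is shown to exist. If there is a peak, then for some costs and priors no D1 equilibrium reveals quality (Theorem~\ref{thm:peak}).

The reason is that consumers attribute a small cut from a shared price to a low-cost firm, and a small rise to a high-cost firm. Without a peak, one of these firms is better than the average at the shared price, and the pool breaks up. With a peak, both may be worse. If quality is single-peaked, the costliest type is the worst, and costs are close together relative to qualities, then pooling is unavoidable for every prior, even without a refinement (Theorem~\ref{thm:hill}).

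Peaks can also destroy the existence of D1 equilibrium. One costless binary message restores it for every pattern of qualities (Theorem~\ref{thm:exist}). The message is only needed by the costliest type when it prices at cost.

Theorem~\ref{thm:three} treats the market with a cheap lemon, a good type and an expensive lemon. It assumes a constant quality premium and a monopoly profit of the cheap lemon that increases over the relevant prices. If the cost difference between the lemons exceeds an explicit cutoff, then all D1 equilibria separate. Below the cutoff, no equilibrium reveals quality, and all D1 outcomes are found in closed form. In each of them, the good type and the expensive lemon set the same price, from which the cheap lemon may offer random discounts. In this range, adding an arbitrarily rare cheap lemon overturns the prediction that negative correlation makes good quality sell for less than bad.

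\textbf{Literature.}
The closest paper is \cite{heinsalu2019}, whose model is used here. For negative correlation, it finds the unique equilibrium that passes the Intuitive Criterion. For positive correlation and a strictly increasing premium, it eliminates pooling, but does not show that any equilibrium survives. Theorem~\ref{thm:peak} supplies one.\footnote{The literature review in \cite{heinsalu2019} speaks of nonexistence of full separation, although no numbered result there asserts it. By Theorem~\ref{thm:peak}, a separating equilibrium exists under both a constant and a strictly increasing premium.}
\cite{heinsalu2018} informally discusses imperfect correlation in a search model and classifies the outcomes by its sign. That discussion has two cost levels, so a peak cannot occur.

\cite{janssen+roy2010} study identical consumers and a cost that increases in quality, and find a unique symmetric revealing D1 equilibrium. Their low quality firms randomise as in \cite{varian1980}, and the discounts in Theorem~\ref{thm:three} are built in the same way. \cite{janssen+roy2015} add disclosure. \cite{janssen+roy2022} add regulated quality claims, and their online appendix considers more than two types. \cite{daughety+reinganum2008} combine price signalling with horizontal differentiation.

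D1 is from \cite{banks+sobel1987} and \cite{cho+kreps1987}, and its tendency to select separation in monotone games from \cite{cho+sobel1990}. The idea that a pool survives D1 when the audience likes an intermediate type best is due to \cite{bernheim1994}. In the present paper, the reward from a belief is not a primitive, but is determined by the rivals' mixed strategies and is discontinuous. \cite{chen+2022} obtain pooling from a failure of single crossing, which holds here. A rigid price at a kink in demand goes back to \cite{sweezy1939}, and \cite{stiglitz1987} surveys rigidities caused by judging quality by price.

The existence proof perturbs choices similarly to \cite{mckelvey+palfrey1995} and obtains the consumers' tie-breaking as a limit, following \cite{simon+zame1990}. Restoring existence by cheap talk is the idea of \cite{manelli1996} and \cite{jackson+2002}. The additions here are a perturbation that yields D1 beliefs with competing senders, and conditions under which the talk is unnecessary.

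After the model, Section~\ref{sec:general} proves existence, Section~\ref{sec:peaks} links pooling to peaks, and Section~\ref{sec:hill} examines markets with a single peak.

\section{Model}
\label{sec:model}

Each of $n\geq 2$ firms privately observes an i.i.d.\ type $\theta\in\set{1,\dots,K}$, where $K\geq 2$. Type $k$ has probability $\lambda_k>0$, marginal cost $c_k$ and quality $q_k\in[0,1]$. Write $\ql:=\min_k q_k$.

A unit mass of consumers have valuations $v\in[0,\overline{v}]$, whose cdf $F$ has a strictly positive continuous density. Consumer $v$ wants one unit and values quality $q$ at $v+q\,r(v)$. The premium $r$ is continuous, weakly increasing and positive for $v>0$. Let $h(v):=v+r(v)$. Everyone is risk-neutral. Costs are assumed \emph{admissible}, meaning
\[
0\leq c_1<\dots<c_K<\overline{v},\qquad h(0)\leq c_2 .
\]
\cite{heinsalu2019} has $n=K=2$ and $(q_1,q_2)$ equal to $(0,1)$ or $(1,0)$. The smallest premium of a consumer who might pay $c_1$ is
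\[
\rl:=r\left(\min\set{v:h(v)\geq c_1}\right).
\]
It is positive if $c_1>0$.

Firms simultaneously choose prices in $[0,P_{\max}]$, where $P_{\max}>h(\overline{v})$. In the game \emph{with messages}, a firm's action consists of a price and a costless message, $0$ or $1$. In the game \emph{without messages}, it is only a price. Results apply to both games unless stated otherwise. Consumers see all actions and then buy from one firm or take the outside option worth $0$. A type $k$ firm that sells $x$ at price $p$ earns $(p-c_k)x$.

\emph{Equilibrium} means symmetric perfect Bayesian equilibrium. Firms use a common mixed strategy that is concentrated on each type's optimal actions. The belief about a firm is a common function of that firm's action, and is a version of the conditional distribution of its type. Consumers choose optimally after every action profile. Their tie-breaking is part of the equilibrium and does not depend on the firms' names. The profit of type $k$ is $\pi_k\geq0$.

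The expected quality under a belief is denoted $\mu$ and is also called the belief. A pair $(p,\mu)$ is an \emph{offer}. The \emph{outcome} is the joint distribution of a firm's type, price and belief. An equilibrium is \emph{separating} if the price almost surely (a.s.) determines the type. It \emph{reveals quality} if $\mu=q_\theta$ a.s., which is a weaker requirement. A price is \emph{shared} if at least two types each set it with positive probability.

Given the rivals' random offers $(P_j,\mu_j)$, the best alternative to firm $i$ gives consumer $v$ the surplus $U_i(v):=\max\set{0,\max_{j\neq i}[v+\mu_jr(v)-P_j]}$. Depending on tie-breaking, expected demand at the offer $(p,\mu)$ can be anything between
\begin{align*}
\Dl(p,\mu)&:=\Pr\left(v+\mu r(v)-p>U_i(v)\right),\\
\Du(p,\mu)&:=\Pr\left(v+\mu r(v)-p\geq U_i(v)\right).
\end{align*}
A demand is \emph{feasible} at $p$ if it lies between these bounds for some $\mu\in[\ql,\max_kq_k]$. Let $X_k(p)$ be the set of feasible $x$ with $(p-c_k)x>\pi_k$. In a \emph{D1 equilibrium}, the belief at an action outside the support of the strategy, with price $p$, puts probability zero on type $l$ whenever $X_l(p)\subsetneq X_k(p)$ for some $k$.\footnote{This version of D1 compares strict gains. A type with zero profit is therefore not suspected of pricing below cost merely because it might sell nothing at that price.}

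\section{Results}
\label{sec:results}

\subsection{Arbitrarily related cost and quality}
\label{sec:general}

It is convenient to describe an equilibrium by properties that survive taking limits. Given numbers $\pi_1,\dots,\pi_K\geq0$, the demand that type $k$ needs at price $p$ is
\[
d_k(p):=\frac{\pi_k}{p-c_k}\ \text{ if }p>c_k,\qquad d_k(p):=\infty\ \text{ otherwise.}
\]
Let $d(p):=\min_kd_k(p)$. Note that $X_k(p)$ consists of the feasible $x>d_k(p)$.

A \emph{reduced form} consists of such numbers $\pi_k$, i.i.d.\ random vectors $Z_i=(\theta_i,P_i,\mu_i,x_i)$ of type, price, belief and demand for the $n$ firms, an independent $v\sim F$, and a choice $J\in\set{0,\dots,n}$, where $0$ is the outside option. Types follow the prior, $J$ is a.s.\ optimal for $v$ given the offers, and the following hold. The firm index is dropped when not needed.
\begin{enumerate}[(R1)]
\item $\Pr(J=i\mid Z_i)=x_i$ for each $i$, and $\E[q_\theta\mid P,\mu,x]=\mu$.
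\item Almost surely, $(P-c_\theta)x=\pi_\theta$ and $(P-c_k)x\leq\pi_k$ for all $k$.
\item $(p-c_k)\Dl(p,\ql)\leq\pi_k$ for all $p$ and $k$.
\item If $p>c_1$ is not the cost of any type and $k$ is the unique minimiser of $d_k(p)$, then $\Dl(p,q_k)\leq d_k(p)$.
\end{enumerate}
Every equilibrium satisfies (R1)--(R3), with $x$ the expected demand at the firm's action. Condition (R4) will correspond to D1. The first lemma collects properties of demand.

\begin{lemma}
\label{lem:demand}
Assume \emph{(R1)}.
\begin{enumerate}[(a)]
\item $\Dl$ is lower and $\Du$ upper semicontinuous, and $\Dl(P,\mu)\leq x\leq\Du(P,\mu)$ a.s.
\item If $p\geq c_1$, $\mu'\geq\mu$ and $p'-p<(\mu'-\mu)\rl$, then $\Du(p,\mu)\leq\Dl(p',\mu')$.
\item If $p\geq c_2$, $\mu'>\mu$ and $\Du(p,\mu)>0$, then $\Du(p,\mu)<\Dl(p,\mu')$.
\item If $P=p$, $\mu\leq\mu'$ and $x>0$ on a set $A$ of values of $Z$ that has positive probability, then $\E[x\mid A]<\Du(p,\mu')$.
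\end{enumerate}
\end{lemma}
\begin{proof}
(a) Semicontinuity follows from Fatou's lemma, and the bounds from independence and the optimality of $J$.

(b) A consumer willing to accept $(p,\mu)$ has $h(v)\geq c_1$, so $r(v)\geq\rl$. She strictly prefers $(p',\mu')$ to $(p,\mu)$.

(c) Fix the rivals' offers and let $g(v):=v+\mu r(v)-p-U_i(v)$. This function is continuous, and $g(0)\leq\mu h(0)-p<0$, because $\mu<1$, $h(0)\leq p$ and $p>0$. Every consumer with $g(v)\geq0$ thus has $r(v)>0$ and strictly prefers $(p,\mu')$ to all alternatives. If such consumers exist, then let $v_0>0$ be the lowest. Those just below $v_0$ have $g(v)<0<g(v)+(\mu'-\mu)r(v)$, and their mass is positive. Because $\Du(p,\mu)>0$, this case has positive probability.

(d) Almost surely,
\[
\sum_i\mathbf{1}\set{Z_i\in A,\ J=i}\leq\sum_i\mathbf{1}\set{Z_i\in A,\ v+\mu'r(v)-p\geq U_i(v)}.
\]
If all firms are in $A$ and $v+\mu'r(v)\geq p$, then the left side is at most $1$ and the right side is $n$. This event has positive probability, because $x>0$ on $A$. Take expectations and divide by $n\Pr(A)$.
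\end{proof}

The incentive constraints divide the price line into consecutive intervals, one for each type. An interval may shrink to a point.

\begin{lemma}
\label{lem:order}
Assume \emph{(R1)--(R3)}. Then $\pi_k>0$ for $k<K$. For each $p>c_1$, one type $a(p)$ uniquely minimises $d_k$ at all prices just below $p$, and one type $b(p)$ does so just above $p$. Moreover:
\begin{enumerate}[(a)]
\item $a(p)\leq b(p)\leq a(p')$ if $p<p'$. Also $d(p)=d_{a(p)}(p)$, $c_{a(p)}<p$ and $c_{b(p)}\leq p$.
\item Almost surely, $P\geq c_\theta$, $P>c_1$, $0<x\leq d(P)$ and $a(P)\leq\theta\leq b(P)$. If $\pi_\theta>0$, then $x=d(P)$. If $\pi_K=0$, then type $K$ sets $c_K$.
\item Higher types set weakly higher prices. A type strictly between $a(p)$ and $b(p)$ sets $p$ with probability one. There are finitely many shared prices, and any other price a.s.\ determines the type.
\end{enumerate}
\end{lemma}
\begin{proof}
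Suppose $\Pr(x=0)>0$. Nobody buys when all firms have $x=0$, so a.s.\ the offers with $x=0$ give no consumer a positive surplus. For $p\in(c_K,\overline{v})$, this implies $\Dl(p,\ql)\geq\Pr(x=0)^{n-1}[1-F(p)]>0$. By (R3), all $\pi_k$ are positive, which contradicts (R2) when $x=0$. Thus $x>0$, and so $P\geq c_\theta$, with equality iff $\pi_\theta=0$. Applying (R2) to the price and demand of type $K$ gives $\pi_k>0$ for $k<K$. In particular, $P>c_1$.

For $k<l$ and $p>c_l$, the ratio
\[
\frac{d_l(p)}{d_k(p)}=\frac{\pi_l}{\pi_k}\cdot\frac{p-c_k}{p-c_l}
\]
is strictly decreasing in $p$ or identically zero. So there is $t_{kl}\in[c_l,\infty]$ with $d_k<d_l$ on $(c_k,t_{kl})$ and $d_l<d_k$ on $(t_{kl},\infty)$. The minimiser is therefore unique outside a finite set and weakly increasing in $p$, and every minimiser at $p$ lies between $a(p)$ and $b(p)$. Part (a) follows, because each $d_k$ is left-continuous and is finite only above $c_k$.

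By (R2), $x\leq d(P)$. If $\pi_\theta>0$, then $x=d_\theta(P)$, so $\theta$ is a minimiser at $P$. If $\pi_K=0$, then $b(c_K)=K$. This proves (b). Part (c) follows from $a(P)\leq\theta\leq b(P)$, part (a), and the fact that $a(p)=b(p)$ outside a finite set.
\end{proof}

The next lemma is the source of all the results on pooling. A small cut from $p$ is attributed to type $a(p)$ and a small rise to $b(p)$. An atom at $p$ must look at least as good as both. It must look strictly better than $a(p)$, because a cut also wins the ties.

\begin{lemma}
\label{lem:atom}
In any reduced form, $\Du(p,q_{a(p)})\leq d(p)$ for all $p>c_1$. If $\Pr(P=p)>0$, then a.s.\ on $\set{P=p}$,
\begin{enumerate}[(a)]
\item $\mu>q_{a(p)}$ whenever $\pi_\theta>0$,
\item $\mu\geq q_{b(p)}$,
\item $\mu$ takes a single value when $x=d(p)$, and $\mu=q_K$ when $x<d(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $a=a(p)$ and $b=b(p)$. For small $\epsilon>0$, Lemma~\ref{lem:demand}(b) and (R4) give $\Du(p,q_a)\leq\Dl(p-\epsilon,q_a)\leq d_a(p-\epsilon)$. The last term tends to $d(p)$ as $\epsilon\to0$.

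(a) If $\set{P=p,\ \pi_\theta>0,\ \mu\leq q_a}$ had positive probability, then Lemma~\ref{lem:demand}(d) would give $d(p)<\Du(p,q_a)$, a contradiction. Below $c_2$, only type $1$ is present and $a=1$, so there are no atoms there. Hence $p\geq c_2$, and Lemma~\ref{lem:demand}(c) applies at $p$.

(b) Lower semicontinuity and (R4) give $\Dl(p,q_b)\leq\lim_{\epsilon\downarrow0}d_b(p+\epsilon)$. If $\pi_b=0$, then the limit is zero. If $\pi_b>0$, then all types at $p$ have positive profit, so $x=d(p)\geq d_a(p+\epsilon)\geq d_b(p+\epsilon)$. In both cases, $\Dl(p,q_b)\leq x\leq\Du(p,\mu)$. Lemma~\ref{lem:demand}(c) rules out $\mu<q_b$.

(c) By Lemma~\ref{lem:demand}(a) and (c), two different beliefs cannot give the same positive demand at $p$. Only type $K$ can have $x<d(p)$, in which case (R1) gives $\mu=q_K$.
\end{proof}

Reduced forms turn out to describe exactly the D1 outcomes of the game with messages.

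\begin{lemma}
\label{lem:equiv}
Every D1 equilibrium generates a reduced form. Every reduced form has the outcome of a D1 equilibrium with messages. Messages are unnecessary if the reduced form is separating or has $x=d(P)$ a.s.
\end{lemma}
\begin{proof}
Take a D1 equilibrium, and $p$ and $k$ as in (R4). Assume $p<P_{\max}$, for otherwise demand is zero. If $p$ is in the support of the price distribution, then by Lemma~\ref{lem:order}, only type $k$ sets prices near $p$. So there are prices $p_j\to p$ with belief $q_k$ and demand $d_k(p_j)$. Lower semicontinuity gives (R4).

Let $p$ be outside the support. The feasible demands at $p$ form an interval. Indeed, if $y$ is infeasible, then the disjoint open sets $\set{\mu:\Du(p,\mu)<y}$ and $\set{\mu:\Dl(p,\mu)>y}$ cover the interval of beliefs, so one of them is empty. Now suppose $\Dl(p,q_k)>d_k(p)$. Equilibrium demand at $p$ is at most $d_k(p)$, so demands just above $d_k(p)$ are feasible. These benefit only type $k$, so $X_l(p)\subsetneq X_k(p)$ for all $l\neq k$. D1 forces the belief $q_k$, at which type $k$ gains by deviating to $p$. This contradiction proves (R4).

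Conversely, take a reduced form. Let a firm set $P$, and send message $1$ iff $x<d(P)$. At an action with positive probability, use Bayes' rule. At any other action, believe in type $a(p)$ if the price is $p>c_1$, and in type $1$ otherwise. By Lemma~\ref{lem:order}, these beliefs are a version of the conditional distribution. By (R1) and Lemma~\ref{lem:atom}(c), their expected quality is a.s.\ $\mu$. They satisfy D1, because $X_{a(p)}(p)$ contains every $X_k(p)$, and all these sets are empty for $p\leq c_1$.

Let consumers follow the conditional distribution of $J$ given $v$ and the actions, averaged over relabellings of the firms. On the null set where this is not optimal, let them randomise uniformly over their best options. Demand at almost every chosen action is then the conditional expectation of $x$ given that action. This equals $x$, except possibly when type $K$ sets $c_K$, so each type $k$ earns $\pi_k$. Demand at any action with price $p>c_1$ is at most $d(p)$. This follows from $x\leq d(P)$ if the action has positive probability, and from $\Du(p,q_{a(p)})\leq d(p)$ if not. No deviation is therefore profitable.

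In the two cases in the last claim, $\mu$ is a function of $P$, and so is $x$ for every type with positive profit. The same construction then works with the price as the action.
\end{proof}

To prove existence, let the firms tremble on a grid of prices. The size of a mistake is measured by the shortfall in demand, not in profit. The type that needs the least demand at a price is then by far the likeliest to choose it, as D1 requires.

\begin{thm}
\label{thm:exist}
For any qualities, admissible costs and prior, a reduced form exists. Thus the game with messages has a D1 equilibrium.
\end{thm}
\begin{proof}
For an integer $N\geq1$, let $\Gamma_N$ be the set of multiples of $P_{\max}/N$ in $(c_1,P_{\max}]$. Given $D\in[0,1]^{\Gamma_N}$, define
\[
\sigma_k(p):=\exp\left(N\left[D(p)-\frac{\pi_k^N}{p-c_k}\right]\right)\quad\text{for }p\in\Gamma_N,\ p>c_k,
\]
and $\sigma_k(p):=0$ for $p\leq c_k$. Choose $\pi_k^N$ so that $\sum_p\sigma_k(p)=1$. The sum is at least $1$ at $\pi_k^N=0$ and strictly decreases to $0$, so $\pi_k^N$ is unique, nonnegative and continuous in $D$. Type $1$ uses every grid price, so Bayes' rule defines a belief $\mu^N(p)$ on $\Gamma_N$. Let consumers choose an option with surplus $u$ with probability proportional to $\exp(Nu)$. The resulting expected demand is a continuous function of $D$. By Brouwer's theorem, it has a fixed point $D^N$.

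At the fixed point, set $Z_i=(\theta_i,P_i,\mu^N(P_i),D^N(P_i))$. From $\sigma_k\leq1$,
\begin{equation}
\label{eq:grid}
(p-c_k)D^N(p)\leq\pi_k^N\quad\text{for all }k\text{ and }p\in\Gamma_N .
\end{equation}
Each type puts probability at most $N\exp(-\sqrt{N})$ on the prices at which the square bracket is below $-1/\sqrt{N}$. So with probability tending to one,
\begin{equation}
\label{eq:near}
0\leq\pi_\theta^N-(P-c_\theta)x\leq P_{\max}/\sqrt{N}.
\end{equation}
In particular, the $\pi_k^N$ are bounded. Pass to a subsequence along which $\pi_k^N\to\pi_k$ and the distribution of $(Z_1,\dots,Z_n,v,J)$, which is on a compact space, converges weakly. The limit will be shown to be a reduced form.

Independence and the distributions of types and valuations are preserved. An option that loses surplus $u$ relative to the best is chosen with probability at most $\exp(-Nu)$, so a consumer's expected loss is at most $n/N$. The loss is continuous, so $J$ is a.s.\ optimal in the limit. Condition (R1) says that
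\[
\E\left[\phi(Z_i)\left(\mathbf{1}\set{J=i}-x_i\right)\right]=0=\E\left[\psi(P,\mu,x)(q_\theta-\mu)\right]
\]
for all continuous $\phi$ and $\psi$. This holds for each $N$, thus in the limit. Condition (R2) follows from~(\ref{eq:grid}) and~(\ref{eq:near}).

Conditions (R3) and (R4) are trivial unless $p\in(c_1,P_{\max})$. For such $p$, take $p_N\in\Gamma_N$ with $p_N\to p$. If $\liminf\mu^N(p_N)\geq\mu'$, then
\begin{equation}
\label{eq:liminf}
\liminf D^N(p_N)\geq\Dl(p,\mu').
\end{equation}
To see this, fix $\delta>0$ and consider the valuations and rival offers at which $(p,\mu')$ beats all alternatives by more than $2\delta$. This set is open, so the lower limit of its probabilities is at least its probability in the limit. On this set, for large $N$, a firm setting $p_N$ is chosen with probability at least $1-n\exp(-N\delta)$. Let $N\to\infty$ and then $\delta\to0$.

Taking $\mu'=\ql$ in~(\ref{eq:liminf}) and using~(\ref{eq:grid}) proves (R3). Let $p$ and $k$ be as in (R4), and define $d_l^N$ from $\pi_l^N$. Because $p$ is not a cost, $d_l^N(p_N)\to d_l(p)$ in $[0,\infty]$ for every $l$. For $l\neq k$,
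\[
\frac{\sigma_l(p_N)}{\sigma_k(p_N)}=\exp\left(-N\left[d_l^N(p_N)-d_k^N(p_N)\right]\right)\to0 .
\]
Hence $\mu^N(p_N)\to q_k$, and (R4) follows from~(\ref{eq:grid}) and~(\ref{eq:liminf}). Lemma~\ref{lem:equiv} gives the equilibrium.
\end{proof}

\subsection{Peaks and the revelation of quality}
\label{sec:peaks}

From here on, assume $q_k\neq q_{k+1}$ for all $k<K$. Type $m$ is a \emph{peak} if $1<m<K$ and $q_{m-1}<q_m>q_{m+1}$.

Revealing quality restricts prices in two ways, neither of which needs a refinement. A type that is better than a cheaper one must charge substantially more, or it would be imitated. A type known to be the worst has no reputation to lose, so it undercuts.

\begin{lemma}
\label{lem:reveal}
Assume \emph{(R1)--(R3)} and that quality is revealed.
\begin{enumerate}[(a)]
\item If $k<l$ and $q_k<q_l$, then the prices of type $l$ a.s.\ exceed those of type $k$ by at least $(q_l-q_k)\rl$.
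\item If $q_k=\ql$ and $\pi_k>0$, then the price distribution of type $k$ is atomless.
\item If $q_K=\ql$, then $\pi_K=0$ and $P\leq c_K$ a.s.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(P,x)$ and $(P',x')$ be realisations for types $k$ and $l$ at which all the a.s.\ statements above hold. Then $P'\geq P>c_k$ and $P'\geq c_2$. If $P'=P$, then $x'>x$ by Lemma~\ref{lem:demand}(c). If $0<P'-P<(q_l-q_k)\rl$, then $x'\geq x>0$ by Lemma~\ref{lem:demand}(b). Either way, $(P'-c_k)x'>\pi_k$, contrary to (R2).

(b) At an atom $p$, Lemma~\ref{lem:demand}(d), Lemma~\ref{lem:demand}(b) and (R3) give $d_k(p)<\Du(p,\ql)\leq\Dl(p-\epsilon,\ql)\leq d_k(p-\epsilon)$. This fails as $\epsilon\to0$.

(c) Suppose $\pi_K>0$. Type $K$ sets the highest prices and has no atom by (b). At price $p$, it sells only if all rivals charge at least $p$. The probability of this vanishes as $p$ approaches the top of the support, which contradicts $\pi_K>0$. So type $K$ sets $c_K$, and the other types charge weakly less.
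\end{proof}

The next theorem identifies the patterns of quality for which prices are always informative.

\begin{thm}
\label{thm:peak}
\begin{enumerate}[(a)]
\item In any reduced form, thus in any D1 equilibrium, for each shared price $p$ there is a peak $m$ with $a(p)<m<b(p)$. This peak sets $p$ with probability one.
\item If there is no peak, then every D1 equilibrium is separating, and one exists without messages.
\item If $m$ is a peak and $c_{m+1}-c_{m-1}<(q_m-q_{m-1})\rl$, then for all priors with $\lambda_{m+1}$ close enough to $1$, no D1 equilibrium reveals quality.
\end{enumerate}
Consequently, given $n$, $F$, $r$ and the qualities, a D1 equilibrium that reveals quality exists for all admissible costs and all priors iff there is no peak.
\end{thm}
\begin{proof}
(a) Write $a=a(p)$ and $b=b(p)$. All types at $p$ lie in $\set{a,\dots,b}$. Suppose no peak lies strictly between $a$ and $b$. Then every type strictly between them has quality below $\max\set{q_a,q_b}$. At least one type at $p$ has positive profit, so Lemma~\ref{lem:atom}(a) requires $q_b>q_a$. Thus $b$ is strictly the best type in $\set{a,\dots,b}$. By Lemma~\ref{lem:atom}(b), $\E[q_\theta\mid P=p]\geq q_b$, so only type $b$ sets $p$, a contradiction. The peak sets $p$ with probability one by Lemma~\ref{lem:order}(c).

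(b) By (a) and Lemma~\ref{lem:order}(c), every reduced form is separating. Apply Theorem~\ref{thm:exist} and Lemma~\ref{lem:equiv}.

(c) Suppose a D1 equilibrium reveals quality, and let $\eta:=c_{m-1}+(q_m-q_{m-1})\rl-c_{m+1}>0$. By Lemma~\ref{lem:reveal}(a), type $m$ charges at least $c_{m+1}+\eta$. So does type $m+1$, which therefore has positive profit.

Type $m+1$ has no atom. At an atom $p$, Lemma~\ref{lem:atom}(a) would give $q_{a(p)}<q_{m+1}<q_m$, so $a(p)<m<b(p)$. Type $m$ would then also set $p$, with the same demand $d(p)$ and a different belief. This contradicts Lemma~\ref{lem:atom}(c).

Near the top of its support, type $m+1$ loses to nearly all rivals of its own type. Hence
\[
\pi_{m+1}\leq P_{\max}(1-\lambda_{m+1})^{n-1}.
\]
For a lower bound, let $\underline{P}$ be the bottom of its support and fix $c_K<p_1<p_2<\overline{v}$. If consumer $v=p_2$ gets a positive surplus from the offer $(\underline{P},q_{m+1})$, then prices near $\underline{P}$ show that $\pi_{m+1}\geq\eta\lambda_{m+1}^{n-1}[1-F(p_2)]$. Otherwise no consumer below $p_2$ gets a positive surplus from type $m+1$, and (R3) at $p_1$ gives $\pi_{m+1}\geq(p_1-c_{m+1})\lambda_{m+1}^{n-1}[F(p_2)-F(p_1)]$. Both lower bounds exceed the upper bound when $\lambda_{m+1}$ is close to $1$.

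For the final claim, admissible costs satisfying the inequality in (c) are obtained by fixing $c_1\in(h(0),\overline{v})$ and placing the other costs just above it.
\end{proof}

The proof uses no shape restriction on demand or on the monopoly profit. Part (a) also shows that the number of shared prices is at most the number of peaks.

\subsection{Single-peaked quality}
\label{sec:hill}

Theorem~\ref{thm:peak}(c) uses an extreme prior. If the costliest type is also the worst, then the prior is irrelevant, because the two restrictions in Lemma~\ref{lem:reveal} conflict directly. The best type must price high to escape the cheap lemons, but competition among the expensive lemons holds all prices down.

\begin{thm}
\label{thm:hill}
Let $q_1<\dots<q_m>\dots>q_K$, with $1<m<K$, $q_K\leq q_1$ and $c_K-c_1<(q_m-q_1)\rl$. For every prior and every $n$:
\begin{enumerate}[(a)]
\item No equilibrium reveals quality, whether or not it satisfies D1.
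\item Every D1 equilibrium has exactly one shared price. Type $m$ sets it with probability one and is believed to have quality below $q_m$.
\item Let $q_0:=\sum_k\lambda_kq_k$. If $P_0<\overline{v}$ and $c_K\leq P_0\leq c_1+(q_0-q_1)\rl$, then all types setting $P_0$ is a D1 outcome without messages.
\end{enumerate}
\end{thm}
\begin{proof}
(a) If quality is revealed, then by Lemma~\ref{lem:reveal}(a), type $m$ charges at least $c_1+(q_m-q_1)\rl>c_K$. Because $q_K=\ql$, this contradicts Lemma~\ref{lem:reveal}(c).

(b) By (a), some price $p$ is shared. By Theorem~\ref{thm:peak}(a), the only peak $m$ sets it with probability one, so $p$ is unique. Quality is revealed outside the event $\set{P=p,\ x=d(p)}$, and the belief is constant on it, by Lemma~\ref{lem:atom}(c). If the constant were $q_m$, then only type $m$ would be in this event, and quality would be revealed, contrary to (a).

(c) The condition on $P_0$ implies $q_0>q_1\geq q_K$. Let the firms split demand equally at the offer $(P_0,q_0)$. Each sells some $x_0>0$, and $\pi_k=(P_0-c_k)x_0$, so (R1) and (R2) hold and $x_0=d(P_0)$. The unique minimiser of $d_k(p)$ is type $1$ on $(c_1,P_0)$ and type $K$ above $P_0$. For $p\in(c_1,P_0)$, we have $P_0-p<(q_0-q_1)\rl$, so $\Dl(p,q_1)=0$. For $p\geq P_0$, we have $\Dl(p,q_K)=0$. Thus (R3) and (R4) hold, and Lemma~\ref{lem:equiv} applies.
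\end{proof}

The range of prices in (c) does not depend on $n$. When this range is nonempty, adding firms need not reduce either the price or the industry's profit.

\subsubsection{One good type between two bad ones}
\label{sec:three}

This section puts the two bad types of \cite{heinsalu2019} in the same market. Let $K=3$, $(q_1,q_2,q_3)=(0,1,0)$ and $r(v)=\nu>0$ for all $v$. Write $Q(p):=1-F(p)$. Assume that the cheap lemon's monopoly profit $R(p):=(p-c_1)Q(p)$ strictly increases on $[c_1,\max\set{c_3,c_1+\nu}]$. This holds, for example, if $F$ is uniform and $\overline{v}$ is large. All consumers now rank offers by the \emph{adjusted price} $p-\mu\nu$.

For $t\in(0,1]$, define
\[
w(t):=\frac{1-(1-t)^n}{nt}=\int_0^1(1-tu)^{n-1}du .
\]
This is a firm's expected market share if each rival ties with it with probability $t$ and otherwise makes a worse offer. It is less than $1$ and decreasing in $t$. The cutoff for the cost range is
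\[
\Delta^*:=\frac{\nu}{1-w(\gamma)},\qquad\text{where }\gamma:=\frac{\lambda_2}{\lambda_2+\lambda_3}.
\]
In duopoly, $\Delta^*=2\nu/\gamma$.

A \emph{rigid outcome} has a regular price $P_0$ and two \emph{ex ante} probabilities, $\ell\in[0,\lambda_1]$ and $z\in[0,\lambda_3]$. With probability $\ell$, a firm is of type $1$ and discounts. With probability $z$, it is of type $3$, sets $P_0$ and discloses its type by a message. The belief is $0$ in both cases. With the remaining probability $M:=1-\ell-z$, it is in the \emph{pool}, where it sets $P_0$ and the belief is $\lambda_2/M$. The pool's adjusted price is $p_0:=P_0-\nu\lambda_2/M$. Writing $W:=w(M/(1-\ell))$, the parameters must satisfy
\begin{align}
P_0&\geq c_3,&&\text{with equality if }z>0,\label{eq:low}\\
P_0&\leq c_1+\frac{\nu\lambda_2}{M(1-W)},&&\text{with equality if }\ell>0.\label{eq:high}
\end{align}
If $\ell>0$, then the discounted prices lie in $(c_1,p_0]$, and for $p$ in this interval,
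\begin{equation}
\label{eq:mix}
\Pr(P>p)=\min\set{1,\ (1-\ell)\left[\frac{R(p_0)}{R(p)}\right]^{1/(n-1)}}.
\end{equation}

\begin{thm}
\label{thm:three}
Under the assumptions of this section:
\begin{enumerate}[(a)]
\item If $c_3-c_1>\Delta^*$, then every D1 equilibrium is separating, and one exists without messages.
\item If $c_3-c_1<\Delta^*$, then no equilibrium reveals quality, whether or not it satisfies D1. The D1 outcomes with messages are exactly the rigid outcomes. The D1 outcomes without messages are exactly the rigid outcomes with $z=0$.
\end{enumerate}
\end{thm}
\begin{proof}
The inequality in~(\ref{eq:high}) is equivalent to
\begin{equation}
\label{eq:undercut}
p_0-c_1\leq W(P_0-c_1),
\end{equation}
and the two bind together. Conditions~(\ref{eq:low}) and~(\ref{eq:undercut}) imply $p_0\leq\max\set{c_3,c_1+\nu}$. Indeed, if $z>0$, then $p_0<P_0=c_3$. If $z=0$, then $W=1/n$, so $p_0-c_1\leq\frac12(p_0+\nu-c_1)$. Under these two conditions, therefore, $Q(p_0)>0$ and $R$ strictly increases on $[c_1,p_0]$.

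First, every reduced form with a shared price $P_0$ has a rigid outcome. By Theorem~\ref{thm:peak}(a), $a(P_0)=1$, $b(P_0)=3$ and type $2$ always sets $P_0$. By Lemma~\ref{lem:order}, $P_0\geq c_3$ and $\pi_1=(P_0-c_1)d(P_0)$. Only type $1$ sets lower prices and only type $3$ higher ones. These prices carry the belief $0$ and positive profit, so they contain no atom, by Lemma~\ref{lem:atom}(a). If prices above $P_0$ had positive probability, then demand would vanish near the highest of them, contradicting positive profit. So type $3$ sets $P_0$.

Let $\ell:=\Pr(P<P_0)$ and $z:=\Pr(x<d(P))$. Lemma~\ref{lem:order}(b) gives~(\ref{eq:low}). The pool is the event $\set{P=P_0,\ x=d(P_0)}$. It contains all of type $2$, so Lemma~\ref{lem:atom}(c) and (R1) give the stated beliefs. A price in $(p_0,P_0)$ with belief $0$ sells at most $d(P_0)$, thus earns less than $\pi_1$. Discounted prices are therefore a.s.\ below $p_0$. The pool as a whole sells $Q(p_0)$ if no firm discounts and some firm is in the pool, and otherwise sells nothing. Hence
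\begin{equation}
\label{eq:pool}
d(P_0)=\frac{(1-\ell)^n-z^n}{nM}\,Q(p_0)=(1-\ell)^{n-1}WQ(p_0).
\end{equation}
If $p_0\leq c_1$, then~(\ref{eq:undercut}) is immediate. Otherwise, letting $p\uparrow p_0$ in (R3) gives $\pi_1\geq(1-\ell)^{n-1}R(p_0)$, which by~(\ref{eq:pool}) is~(\ref{eq:undercut}).

If $\ell>0$, then $\pi_1=\Pr(P>p)^{n-1}R(p)$ at almost every discounted price $p$, and by continuity on the whole support of these prices. At the top $\overline{p}\leq p_0$ of this support, $\pi_1=(1-\ell)^{n-1}R(\overline{p})$. Because $R$ strictly increases, $\overline{p}=p_0$, condition~(\ref{eq:undercut}) binds and the support has no gap. This gives~(\ref{eq:high}) and~(\ref{eq:mix}).

Second, every rigid outcome, with ties split equally, is a reduced form. Let $x_0>0$ be the right side of~(\ref{eq:pool}) and set $\pi_k:=(P_0-c_k)x_0$. Condition (R1) holds by construction. The unique minimiser of $d_k(p)$ is type $1$ on $(c_1,P_0)$ and type $3$ above $P_0$. Both have quality $0$, so (R3) and (R4) follow if $\Dl(p,0)\leq d(p)$ for all $p>c_1$. Above $P_0$, demand is zero. On $[p_0,P_0]$, we have $\Dl(p,0)\leq x_0\leq d(p)$. For $c_1<p<p_0$,
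\[
(p-c_1)\Dl(p,0)=\Pr(P>p)^{n-1}R(p)\leq(1-\ell)^{n-1}R(p_0)\leq\pi_1 ,
\]
with equalities at the discounted prices. So a discounter has $x=d_1(P)=d(P)$. A pool member has $x=x_0$, and a firm that discloses has zero margin and $x<x_0$. Thus (R2) holds. By Lemma~\ref{lem:equiv}, the outcome arises in a D1 equilibrium, which needs no messages if $z=0$. Conversely, without messages $x$ is a function of $P$, so $z=0$.

Third, an equilibrium that reveals quality requires $c_3-c_1\geq\Delta^*$. Let $\underline{P}$ be the bottom of the support of type $2$, and $S:=1-\lambda_1$. By Lemma~\ref{lem:reveal}, $\underline{P}\leq c_3$, and type $1$ mixes atomlessly on prices no higher than $\underline{P}-\nu$. The top of its support gives
\[
\pi_1\leq S^{n-1}R(\underline{P}-\nu).
\]
Let $A:=\set{\theta=2,\ P\leq\underline{P}+\epsilon}$ and $\alpha:=\Pr(A)\in(0,\lambda_2]$. If no firm has type $1$ and some firm is in $A$, then every consumer with $v>\underline{P}+\epsilon-\nu$ buys from a firm in $A$. Because $\alpha/S\leq\gamma$,
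\[
\E[x\mid A]\geq\frac{S^n-(S-\alpha)^n}{n\alpha}\,Q(\underline{P}+\epsilon-\nu)\geq S^{n-1}w(\gamma)Q(\underline{P}+\epsilon-\nu).
\]
By (R2), $\pi_1\geq(\underline{P}-c_1)\E[x\mid A]$. Let $\epsilon\to0$ and compare the two bounds on $\pi_1$ to get $\underline{P}-\nu-c_1\geq w(\gamma)(\underline{P}-c_1)$. Thus $c_3-c_1\geq\underline{P}-c_1\geq\Delta^*$.

The three steps prove (b), because an equilibrium that does not reveal quality has a shared price. For (a), a rigid outcome has $M\geq\lambda_2$ and $M/(1-\ell)=M/(M+z)\geq\gamma$. Then~(\ref{eq:low}) and~(\ref{eq:high}) imply $c_3-c_1\leq\Delta^*$. So if $c_3-c_1>\Delta^*$, then every reduced form is separating by the first step. Theorem~\ref{thm:exist} and Lemma~\ref{lem:equiv} complete the proof.
\end{proof}

Without messages, part (b) gives exactly one D1 outcome for each regular price
\begin{equation}
\label{eq:range}
P_0\in\left[c_3,\ c_1+\tfrac{n}{n-1}\gamma\nu\right].
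\end{equation}
All types pool if $P_0\leq c_1+\frac{n}{n-1}\lambda_2\nu$. At a higher regular price, the cheap lemon sometimes discounts. Its departure improves the pool, which makes undercutting less attractive and restores its indifference.

If $\frac{n}{n-1}\gamma\nu<c_3-c_1<\Delta^*$, then the game without messages has no D1 equilibrium. In duopoly, this is the nonempty range $2\gamma\nu<c_3-c_1<2\nu/\gamma$. Messages therefore cannot be dropped from Theorem~\ref{thm:exist}.

\subsubsection{Comparison to perfectly correlated cost and quality}
\label{sec:compare}

As $\lambda_1\to0$ with $\gamma$ fixed, the duopoly of Section~\ref{sec:three} approaches the negative correlation model of \cite{heinsalu2019}, with $\gamma$ the probability of the good type. By Theorem~9 of that paper, the good type then mixes on prices below the bad type's cost, is recognised, and takes the whole market from a bad rival.

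The cutoff $\Delta^*=2\nu/\gamma$ stays the same along this sequence. If $c_3-c_1$ is below it, then for every $\lambda_1>0$ and in every D1 equilibrium, the good type sets a single price of at least $c_3$. Without messages, it also sells no more than the expensive lemon. The outcome changes discontinuously, because D1 attributes a price cut to the type that gains from it most easily, however rare that type is.

The correlation coefficient does not determine whether quality is revealed. In Section~\ref{sec:three}, fix costs with $c_3-c_1\leq\nu/2$ and let $\lambda_2=1/2$. As $\lambda_1$ moves from $0$ to $1/2$, the correlation of cost and quality takes every value in $(-1,1)$. Throughout, the interval~(\ref{eq:range}) is nonempty and no equilibrium reveals quality. Now change the qualities to $(1,0,1)$. The correlation again takes every value in $(-1,1)$, but there is no peak, so D1 equilibria exist and all of them separate.

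\section{Conclusion}

A firm's pricing incentives depend on its cost and not on its quality. Under D1, a firm can credibly claim to be the cheapest or the costliest of those who share a price, but not to lie in between. In symmetric equilibrium, this is enough to reveal quality for all costs and priors exactly when quality has no peak in cost, given that neighbouring types differ in quality. A model with two cost levels satisfies the no-peak condition automatically.

This qualifies the proposal in \cite{heinsalu2019} to make cost and quality negatively correlated by penalising flawed products. A penalty that lifts the costs of most bad producers above those of the good ones, but misses a few, leaves a peak. Below the cutoff in Theorem~\ref{thm:three}, these few are enough to stop good firms from signalling by a low price.

The results do not cover asymmetric equilibria, a continuum of types, or types with equal costs. Whether the separating D1 outcome in Theorem~\ref{thm:peak}(b) is always unique is also not settled here.

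\end{document}
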